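\documentclass{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\HH}{\mathsf{H}}
\newcommand{\ER}{\mathsf{ER}}
\newcommand{\LL}{\mathsf{L}}
\newcommand{\dtv}{d_{\rm TV}}
\newcommand{\Poi}{\operatorname{Poi}}
\newcommand{\Bin}{\operatorname{Bin}}
\newcommand{\Nor}{\operatorname{Nor}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\varepsilon}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}

\title{The detection threshold for thinned communities in random intersection graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
In the Bernoulli model of a thinned random intersection graph, each of $n$ nodes joins each of $m$ communities with probability $p$, and each community links each pair of its members with probability $q$. We determine when these communities can be detected. Assume that $p\to0$, that $m\gg(\log n)^6$, that the mean degree is bounded away from zero, and that the link density is bounded away from one. We prove that the graph is close in total variation to an explicit rank-one random graph, which has degree fluctuations but no communities, if and only if $m\gg(nq)^3$. We also find the total variation distances to the rank-one graph and to the Erd\H{o}s--R\'enyi graph up to $o(1)$, critical regimes included. The corresponding likelihood ratios are governed by the counts of links, 2-stars, and triangles.
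\end{abstract}

\section{Introduction}

Overlapping communities affect a network in two ways. Nodes with many memberships acquire large degrees, and links inside a community close short cycles. Only the second effect is evidence of communities, since degree fluctuations also arise when nodes merely differ in popularity. Before fitting a community model, one would like to know whether any statistic can tell these two explanations apart.

We study this question for random intersection graphs (RIGs) \cite{KSS} whose communities are thinned, so that two members are linked only with probability $q$ \cite{PV,KLL,BL}. Karjalainen, van Leeuwaarden and Leskel\"a \cite{KLL} estimated the parameters of the Bernoulli version of this model from links, 2-stars, and triangles, with $q$ fixed and $m$ proportional to $n$. On their largest data sets the fitted $q$ was close to zero, and they raised the possibility that those data give little support to the community structure. This leads to two questions. How much thinning makes the communities invisible? And could some statistic beyond their three counts still reveal them?

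For $q=1$ the comparison with the Erd\H{o}s--R\'enyi graph is a classical problem. Fill, Scheinerman and Singer-Cohen \cite{FSS} proved equivalence in total variation for $m=n^\alpha$ with $\alpha>6$. After progress in \cite{Ryb,KLN}, Brennan, Bresler and Nagaraj \cite{BBN} reached $m\gg n^3$ for link densities bounded away from one, with a converse at densities of order $1$ and $1/n$. They also report an independent proof by Bubeck, R\'acz and Richey. Noisy projections of hypergraphs with a fixed hyperedge size are treated in \cite{GLX}, and subgraph tests of block models against degree-corrected null models in \cite{GL,JKL}. Centered triangle counts were introduced as tests for geometric graphs in \cite{BDER}. For geometric models, critical windows are described in \cite{RR,MW}, and noisy links are studied in \cite{LR,MWX}. The threshold found below is analogous to the triangle criterion of Mao, Wu and Xu \cite{MWX}.

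We answer both questions for arbitrary $q$, provided that $p\to0$, $m\gg(\log n)^6$, and the mean degree and the link density stay away from zero and one, respectively. The communities become invisible at $m\asymp(nq)^3$, whatever their size. At this scale the triangle count, suitably centered, determines the likelihood ratio asymptotically, so no other statistic does better. What remains beyond the threshold is a rank-one graph, which may be far from Erd\H{o}s--R\'enyi. Thinning thus creates a phase that the classical RIG does not have.

As in \cite{BBN}, the proof modifies one community at a time and hides the change among independent background links. Two difficulties are specific to thinning. First, the communities have a visible effect on degrees, so they cannot be replaced by independent links. We instead merge them into a growing pool that remembers only the number of memberships of each node. Every subgraph with a leaf then cancels exactly from the error of a merging step. Second, when all communities are large and most node pairs share none, the model has no apparent supply of independent links. We show by a zero-free polynomial argument that such links can nevertheless be factored out of each thinned community.

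\vspace{.3cm}
\noindent{\bf Notation.}
All parameters may depend on $n$, and limits are taken as $n\to\infty$. We write $f\lesssim g$ for $f=O(g)$, $f\ll g$ for $f=o(g)$, $f\asymp g$ for $f\lesssim g\lesssim f$, and $f\sim g$ for $f/g\to1$. The constant $C$ may change from line to line. A graph $F$ is identified with its link set, and $V(F)$ is the set of nodes covered by $F$. The standard normal distribution function is $\Phi$, and $\Rightarrow$ denotes convergence in distribution.

\section{Model description}

Let $B_{u,i}$, for $u\in[n]$ and $i\in[m]$, be independent indicators with mean $p\in(0,1)$. Node $u$ is a member of community $i$ when $B_{u,i}=1$. Each community links each pair of its members independently with probability $q\in(0,1]$, and we observe the union of these links. This is the Bernoulli model of \cite{KLL}, and we denote its law by $\G$. Put
\[
 \mu=mp,\qquad d=npq,\qquad \rho=mp^2q,\qquad \lambda=n\rho=\mu d .
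\]
Thus $\mu$ is the mean number of memberships of a node, and $d$ is approximately its mean degree inside one of its communities. The link probability is $P=1-(1-p^2q)^m$.

We compare $\G$ with two models without communities. The Erd\H{o}s--R\'enyi model $\ER$ links all pairs independently with probability $P$. In the \emph{rank-one model} $\HH$, the nodes receive independent weights $W_u$ with law $\Bin(m,p)$. Given the weights, the pairs are linked independently with probabilities
\[
 1-e^{-cW_uW_v},\qquad c=\frac qm\Big(1+pq-\frac{p^2q}{2}\Big).
\]
This is a graph of Norros--Reittu type \cite{NR}. The factor in parentheses is a small adjustment of the link density.

The following assumption is in force throughout the paper.

\begin{assumption}\label{ass}
The parameters satisfy $p\ll1$, $\ n^{-1}\lesssim\rho\lesssim1$, and $m\gg(\log n)^6$.
\end{assumption}

Then $P\sim1-e^{-\rho}$, and the mean degree is of order $\lambda$, which may be anywhere between a constant and order $n$.

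\section{Detectability of communities}

\subsection{Distances to the reference models}

The answer is expressed through three numbers,
\[
 a=\frac{n^3(e^\rho-1)^3}{6},\qquad b=\frac{md^3}{6},\qquad
 s=\frac{n^{3/2}mp^3q^2}{\sqrt2\,(e^\rho-1)} .
\]
In a sparse graph, $a$ is approximately the mean number of triangles under $\ER$, and $b$ is the mean number created inside single communities. The number $s$ is the excess of 2-stars, measured in standard deviations.

\begin{theorem}\label{the:TV}
Under Assumption~\ref{ass},
\begin{align}
 \dtv(\G,\HH)&=\dtv\big(\Poi(a+b),\,\Poi(a)\big)+o(1),\label{eq:TV1}\\
 \dtv(\G,\ER)&=\dtv\big(\Poi(a+b)\otimes\Nor(s,1),\,\Poi(a)\otimes\Nor(0,1)\big)+o(1).\label{eq:TV2}
\end{align}
\end{theorem}

Since $a\gtrsim1$, $b^2/a\asymp(nq)^3/m$, and $s\asymp n^{3/2}pq$, the phase diagram follows at once.

\begin{corollary}\label{cor:Phases}
Under Assumption~\ref{ass}, $\dtv(\G,\HH)\to0$ if and only if $m\gg(nq)^3$, and $\dtv(\G,\HH)\to1$ if and only if $m\ll(nq)^3$. There are three phases:
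\begin{enumerate}
\item[(i)] If $m\ll(nq)^3$, the distances from $\G$ to $\HH$ and to $\ER$ both tend to one.
\item[(ii)] If $m\gg(nq)^3$ and $pq\gg n^{-3/2}$, then $\dtv(\G,\HH)\to0$ and $\dtv(\G,\ER)\to1$.
\item[(iii)] If $m\gg(nq)^3$ and $pq\ll n^{-3/2}$, both distances tend to zero.
\end{enumerate}
\end{corollary}

\begin{remark}
Phase (ii) requires $q\ll\sqrt\rho$, so it is absent without thinning. An example is $m=n$, $p=n^{-1/4}$, $q=n^{-7/10}$. Here each community has about $n^{3/4}$ members and internal mean degree about $n^{1/20}$. Yet no test distinguishes their union from the rank-one graph.
\end{remark}

\subsection{Likelihood ratios}

We call the regime $m\asymp(nq)^3$ \emph{critical}. For an observed graph with link indicators $A_e$, let $N_{K_3}$ be the number of triangles, and define
\[
 X=\binom n3^{-1/2}\sum_{F\cong K_3}\,\prod_{e\in F}\frac{A_e-P}{\sqrt{P(1-P)}},
 \qquad
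 Y=\Big(3\binom n3\Big)^{-1/2}\sum_{F\cong S_2}\,\prod_{e\in F}\frac{A_e-P}{\sqrt{P(1-P)}} .
\]
The sums range over the triangles and the 2-stars of the complete graph. Both $X$ and $Y$ are affine functions of the observed numbers of links, 2-stars, and triangles.

\begin{theorem}\label{the:LR}
Consider the critical regime under Assumption~\ref{ass}.
\begin{enumerate}
\item[(i)] If $\lambda\to\infty$ and $b/\sqrt a\to\sigma$, then under $\HH$ we have $X\Rightarrow\Nor(0,1)$ and
\[
 \frac{d\G}{d\HH}=e^{\sigma X-\sigma^2/2}+o_\pr(1).
\]
\item[(ii)] If $(a,b)\to(a_0,b_0)\in(0,\infty)^2$, then under $\HH$ we have $N_{K_3}\Rightarrow\Poi(a_0)$ and
\[
 \frac{d\G}{d\HH}=e^{-b_0}(1+b_0/a_0)^{N_{K_3}}+o_\pr(1).
\]
Moreover, $\G$ is within $o(1)$ in total variation of the rank-one graph with a $\Poi(b_0)$ number of independent uniformly placed triangles added.
\end{enumerate}
\end{theorem}

Every critical sequence has a subsequence of one of these two types. By the Neyman--Pearson lemma, rejecting $\HH$ for large $X$ in case (i), and for large $N_{K_3}$ in case (ii), is asymptotically most powerful. The 2-stars play the same role between the two reference models.

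\begin{proposition}\label{the:HER}
Suppose that Assumption~\ref{ass} holds, $m\gtrsim(nq)^3$, and $s\to s_0<\infty$. Then $d\HH/d\ER=e^{s_0Y-s_0^2/2}+o_\pr(1)$ under $\ER$.
\end{proposition}

\section{Limits of parameter estimation}

In \cite{KLL} the model is parameterized by $(\lambda,\mu,q)$. Beyond the threshold, and for communities smaller than $\sqrt n$, the third parameter drops out of the law of the graph.

\begin{corollary}
Suppose that Assumption~\ref{ass} holds, $m\gg(nq)^3$, and $np\ll\sqrt n$. Then $\G$ is within $o(1)$ in total variation of a law that depends only on $(n,\lambda,\mu)$. In particular, for even $m$, no estimator of $q$ has relative error $o_\pr(1)$ under both $(m,p,q)$ and $(m/2,2p,q/2)$.
\end{corollary}

\begin{proof}
By Corollary~\ref{cor:Phases} it suffices to consider $\HH$. We have $d^4=\rho\, np^2(nq)^3/m\to0$. By \eqref{eq:Product} below, replacing $c$ by $q/m=\lambda/(n\mu^2)$ changes $\HH$ by $O(d\sqrt\rho)+o(1)=o(1)$. The relative entropy of $\Bin(m,p)$ with respect to $\Poi(\mu)$ is at most $p^2/(1-p)$ \cite{KHJ}. Since $np^2\to0$, the $n$ weights may be replaced by $\Poi(\mu)$ variables. Finally, the two triplets have the same $\lambda$ and $\mu$.
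\qed
\end{proof}

These results concern binomial community sizes. We do not treat the other size distributions allowed in \cite{KLL}.

\section{Technical proofs}

\subsection{Preliminaries}

We pass to subsequences freely. If $m\gtrsim(nq)^3$, the identities $\mu^2=\lambda m/(nq)$, $d^2/n=\rho nq/m$, and $d=p\cdot nq$ give
\begin{equation}\label{eq:Sub}
 \mu\gtrsim m^{1/3},\qquad d^2+d^3\ll n .
\end{equation}
In the critical regime we also have
\begin{equation}\label{eq:Crit}
 p\asymp\lambda^{1/2}m^{-2/3},\qquad d\asymp\lambda^{1/2}m^{-1/3},\qquad b\asymp\lambda^{3/2},\qquad d^3\asymp mp^3\ll m.
\end{equation}
For $j\le m$, call a vector of $n$ independent $\Bin(j,p)$ variables \emph{concentrated} if all its entries are within $\mu^{3/4}$ of $jp$. Under \eqref{eq:Sub} this fails with probability at most $2ne^{-\sqrt\mu/3}\ll m^{-3}$, by Bernstein's inequality and Assumption~\ref{ass}.

Suppose that two graphs have independent links, with probabilities $\pi_e$ and $\pi'_e$ that are of order $\rho$ and bounded away from one. By Pinsker's inequality their distance satisfies
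\begin{equation}\label{eq:Product}
 \dtv^2\lesssim\rho^{-1}\sum_e(\pi_e-\pi_e')^2 .
\end{equation}

We use three known limit theorems for Erd\H{o}s--R\'enyi graphs whose link probability satisfies $P\gtrsim1/n$ and $1-P\gtrsim1$; see \cite{Jan} and \cite[Chapters 3 and 6]{JLR}. First, $Y\Rightarrow\Nor(0,1)$. Second, if $nP\to\infty$, then $(X,Y)$ converges to a pair of independent standard normal variables. Third, if $(nP)^3/6\to a_0$, then $N_{K_3}\Rightarrow\Poi(a_0)$, with convergence of all factorial moments.

It is convenient to work with signed or complex measures on the graphs on $[n]$. Let $\|\cdot\|$ be the $\ell^1$ norm, and let $*$ be convolution with respect to graph union, so that $\delta_F*\delta_{F'}=\delta_{F\cup F'}$. Convolution is commutative, has unit $\delta=\delta_\emptyset$, and satisfies $\|M*M'\|\le\|M\|\|M'\|$. Products, powers, and exponentials of measures refer to $*$, and error terms refer to $\|\cdot\|$. Put
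\[
 \partial_e=\delta_{\{e\}}-\delta,\qquad \partial_F=\prod_{e\in F}\partial_e,\qquad T=\sum_{F\cong K_3}\partial_F .
\]
Then $\|\partial_F\|\le2^{|F|}$.

A product measure with total mass one on each node pair is determined by the weights it gives to absent links, and convolution multiplies these weights. For $\delta+t\partial_e$ the weight is $1-t$ at $e$ and one elsewhere. For real $x$, let $\ER_x$ be the product measure with all these weights equal to $e^{-x}$. Then $\ER_x*\ER_{x'}=\ER_{x+x'}$. For $x>0$ this is the Erd\H{o}s--R\'enyi law with link probability $\pi=1-e^{-x}$, and $\ER_x*\partial_F$ has density $\prod_{e\in F}(A_e-\pi)/\pi$ with respect to it. These densities are orthogonal, so the Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:L2}
 \Big\|\ER_x*\sum_F\psi_F\partial_F\Big\|^2\le\sum_F|\psi_F|^2(e^x-1)^{-|F|}.
\end{equation}

\subsection{Analysis of background links}

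Let $\LL$ be the law of the graph created by one community, so that $\G=\LL^m$. The next lemma extracts almost the full link density of $\LL^r$ as an Erd\H{o}s--R\'enyi factor.

\begin{lemma}\label{the:Noise}
Consider the critical regime and fix $\eps\in(0,1/4)$. Uniformly for $\eps m\le r\le m$, there is a signed measure $R$ with $\|R\|\le1+o(1)$ such that
\[
 \LL^r=\ER_{(1-\eps)rp^2q}*R+O(m^{-3}).
\]
\end{lemma}

The proof rests on a positivity statement. Its ingredients are Asano's contraction \cite{Asano,Ruelle} and an induction of the kind used for repulsive lattice gases \cite{SS}.

\begin{lemma}\label{the:Positive}
For each $r_0\in(0,1)$ there is $\tau>0$ with the following property. Let $F$ be a graph with $q|V(F)|\le\tau$, and let $e(U)$ be the number of its links that meet $U$. If $h\ge0$ and $r_1\ge1$ satisfy $h(2r_1+r_1^2)\le1$, then
\[
 \sum_{U\subset V(F)}z^{|U|}(-h)^{e(U)}(1-q)^{\binom{|U|}2}>0
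 \qquad\text{for }0\le z<r_0r_1 .
\]
\end{lemma}

\begin{proof}
Put $w=1-q$ and $f_k(z)=\sum_l\binom kl w^{\binom l2}z^l$. Then
\[
 f_k(z)=f_{k-1}(z)+zf_{k-1}(wz),\qquad f_k'(z)=kf_{k-1}(wz).
\]
We claim that $f_k(z)\ne0$ and $|f_k(wz)|\le r_0^{-1/2}|f_k(z)|$ for $|z|\le r_0$ and $qk\le\tau$. This is clear for $k=0$. If it holds for $k-1$, then $|f_k|\ge(1-\sqrt{r_0})|f_{k-1}|>0$ on the disc, and $|f_k'/f_k|\le C_0k$ with $C_0=r_0^{-1/2}/(1-\sqrt{r_0})$. Integrating from $z$ to $wz$ gives $|f_k(wz)/f_k(z)|\le e^{C_0\tau}$, which is at most $r_0^{-1/2}$ for small $\tau$. The claim follows.

By the Grace--Walsh--Szeg\H{o} theorem \cite{RS}, a symmetric multiaffine polynomial with no zeros on the diagonal of a polydisc $D^k$ has no zeros in $D^k$. Hence $\sum_{U\subset V(F)}w^{\binom{|U|}2}\prod_{u\in U}z_u\ne0$ when all $|z_u|<r_0$. Multiply this polynomial by one factor $1-h(z+z'+zz')$ for each link of $F$, using two new variables attached to the endpoints of that link. Each factor is nonzero for $|z|,|z'|<r_1$.

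Now suppose that $c_0+c_1z+c_2z'+c_3zz'\ne0$ for $|z|<r$ and $|z'|<r'$. The polynomial in $t$ obtained from $(z,z')=(rt,r't)$ has no roots in the open unit disc, so $c_0\ne0$ and $|c_3|rr'\le|c_0|$. Thus the contraction $c_0+c_3z$ is nonzero for $|z|<rr'$. Contracting all variables attached to the same node yields
\[
 \sum_{U\subset V(F)}(-h)^{e(U)}w^{\binom{|U|}2}\prod_{u\in U}z_u\ne0
 \qquad\text{when all }|z_u|<r_0r_1^{\deg_F(u)} .
\]
All degrees are at least one. On the real diagonal this polynomial is real and equals one at the origin, so it is positive on $[0,r_0r_1)$.
\qed
\end{proof}

\begin{proof}[of Lemma~\ref{the:Noise}]
Let $r_0=1-\eps/6$. Take $\tau\le1$ from Lemma~\ref{the:Positive}, so small that $e^{2\tau}<r_0(1+\eps/3)$.

\emph{Case 1: $\lambda\ge m^{1/2}$.} By \eqref{eq:Crit}, $mp^2\gtrsim m^{1/6}\gg\log(nm)$. Except with probability $O(m^{-3})$, every node pair therefore shares at least $(1-\eps)rp^2$ of the $r$ communities. Given such memberships, the links are independent and each is absent with probability at most $e^{-(1-\eps)rp^2q}$. This gives the factorization with a nonnegative $R$.

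In the remaining cases $\lambda<m^{1/2}$, and so $d\lesssim m^{-1/12}$.

\emph{Case 2: $\lambda<m^{1/2}$ and $q\le\tau/100$.} Put $x=(1-\eps)p^2q$ and $R_1=\LL*\ER_{-x}$. We show that the negative part of $R_1$ has mass $O(m^{-4})$. Since $R_1$ has total mass one, $R=R_1^r$ then has norm $1+o(1)$, and $\LL^r=\ER_{rx}*R$.

Let $\eta=1-e^{-x}$, and condition on the member set $V$ of the community. Apart from a factor $e^x$ for each pair, $R_1$ gives an absent and a present link the weights $(1-q,\,q-\eta)$ inside $V$, and $(1,-\eta)$ elsewhere. Fix $F$, and group the terms of $R_1(\{F\})$ according to $V\setminus V(F)$. Within a group, $K=|V\cup V(F)|$ is fixed, and the terms are indexed by $U=V(F)\setminus V$. The term with $U=\emptyset$ is positive. Since $\binom{K-l}2-\binom K2=\binom l2-l(K-1)$, the ratio of a general term to this one is
\[
 z^{|U|}(-h)^{e(U)}(1-q)^{\binom{|U|}2},\qquad
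 z=\frac{1-p}{p\,(1-q)^{K-1}},\qquad h=\frac{\eta(1-q)}{q-\eta}.
\]
Here $h\le(1-\eps)p^2/(1-p^2)$. Hence $r_1=(1+\eps/3)/p$ satisfies $h(2r_1+r_1^2)\le1$ for large $n$. If $K\le\tau/q$, then $z\le e^{2\tau}/p<r_0r_1$, and the group has a positive sum by Lemma~\ref{the:Positive}.

It remains to bound the total absolute weight of the terms with $K>\tau/q$. If the factor $\ER_{-x}$ contributes the graph $F'$, then $K\le|V|+2|F'|$. For any $t\ge1$ the weight is therefore at most
\[
 t^{-\tau/q}(1+pt)^n\big(e^x+(e^x-1)t^2\big)^{\binom n2}
 \le t^{-\tau/q}\exp\big(npt+2n^2p^2qt^2\big).
\]
With $t=1/d$ this equals $(e^3d^\tau)^{1/q}$, which for large $n$ is at most $d^{\tau/(2q)}\le d^{50}\lesssim m^{-4}$.

\emph{Case 3: $\lambda<m^{1/2}$ and $q>\tau/100$.} Now $np\to0$, so a community creates two or more links with probability $o(1)$. Condition on which communities do so, and on their links. Except with probability $O(m^{-3})$, there remain $r'\ge(1-\eps/3)r$ communities. Each of them independently creates one uniformly placed link with probability $h\sim\binom n2p^2q=o(1)$, and otherwise no link. A $\Poi(t)$ number of uniformly placed links has law $\ER_{t/\binom n2}$. It thus suffices to write $\Bin(r',h)$ as the ordinary convolution of $\Poi((1-\eps/2)r'h)$ with a signed measure $\nu$ of norm $1+o(1)$ on the nonnegative integers.

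With $t=\eps r'h/2$, the generating function of $\nu$ at $1+w$ is
\[
 e^{tw}\big((1+hw)e^{-hw}\big)^{r'}=e^{tw}\sum_{l\ge0}c_lw^l,\qquad c_0=1 .
\]
The bound $|(1+z)e^{-z}|\le e^{|z|^2/2}$ and Cauchy's estimate give $c_l^2\le(er'h^2/l)^l$. The measures with generating functions $w^le^{tw}$ have the Charlier polynomials as densities with respect to $\Poi(t)$. These are orthogonal, with squared norms $l!/t^l$. Hence $\|\nu\|^2\le\sum_{l\ge0}(2eh/\eps)^l=1+o(1)$.
\qed
\end{proof}

\subsection{Analysis of pooled communities}

Let $I,J$ be independent uniformly random subsets of $[j]$ of sizes $k,l$, and put
\[
 K_j(k,l)=\E(1-q)^{|I\cap J|}.
\]
For a given $j$ write $S_u=\sum_{i\le j}B_{u,i}$. Let $\HH_j^S$ be the law under which the pairs $uv$ are linked independently with probabilities $1-K_j(S_u,S_v)$, and define
\[
 \HH_j=\E\,\HH_j^S,\qquad \G_j=\HH_j*\LL^{m-j}.
\]
In $\G_j$ the first $j$ communities have been pooled. Since $\HH_1=\LL$, we have $\G_1=\G$. The other end of the sequence is close to the rank-one model.

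A hypergeometric variable such as $|I\cap J|$ is distributed as a sum of independent indicators \cite{VM}. Its first two factorial moments show that their means $\pi_i$ satisfy, for $j\ge2$,
\begin{equation}\label{eq:Hyper}
 \sum_i\pi_i=\frac{kl}j,\qquad \sum_i\pi_i^2=\frac{kl}j\cdot\frac{k+l-1-kl/j}{j-1}.
\end{equation}
In particular, $K_j(k,l)=\prod_i(1-q\pi_i)\le e^{-qkl/j}$.

\begin{lemma}\label{the:End}
In the critical regime, $\|\G_m-\HH\|\to0$.
\end{lemma}

\begin{proof}
Use the same weights $W=S$ in both models, and assume that they are concentrated. For $k=W_u$ and $l=W_v$, \eqref{eq:Hyper} gives $q^2\sum_i\pi_i^2\lesssim\rho pq\ll1$. Expanding the logarithm and using $\sum_i\pi_i^3\le(\sum_i\pi_i^2)^{3/2}$, we get
\[
 -\log K_m(k,l)=ckl+O\Big(\frac{\rho q}m\big(1+|k-\mu|+|l-\mu|\big)+(\rho pq)^{3/2}\Big).
\]
On this event, the right side of \eqref{eq:Product} has expectation $O(n^2\rho q^2\mu/m^2+n^2\rho^2p^3q^3)=O(d^3/n)$, which vanishes by \eqref{eq:Sub}.
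\qed
\end{proof}

The next identity is the reason why subgraphs with a leaf cancel.

\begin{lemma}\label{the:Pool}
Let $j\ge2$ and $Z_u=B_{u,j}-S_u/j$. Suppose that $q\le1/2$, or that all $S_u\le j/2$. Given $S$ and $Z$, the union of the pool of size $j-1$ and community $j$ has the law
\[
 \HH_j^S*\prod_{u<v}(\delta+\theta_{uv}Z_uZ_v\partial_{uv}),
\]
where $\theta_{uv}\in[0,8q]$ does not depend on $Z$. If $S_u,S_v$ are positive and $o(j)$, then $\theta_{uv}\sim q$.
\end{lemma}

\begin{proof}
Put $k=S_u$ and $l=S_v$. Let $M(\beta,\beta')$ be the conditional mean of $(1-q)^{|I\cap J|}$ given $1_I(j)=\beta$ and $1_J(j)=\beta'$. In the union the links are conditionally independent, and $uv$ is absent with probability $M(B_{u,j},B_{v,j})$. By symmetry, conditioning on $I$ alone or on $J$ alone does not change the mean $K=K_j(k,l)$. Therefore
\[
 M(\beta,\beta')=K-\kappa\,(\beta-k/j)(\beta'-l/j)
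\]
for some $\kappa$. The hypothesis ensures $K>0$, and the formula holds with $\theta_{uv}=\kappa/K$.

If $k$ or $l$ lies in $\{0,j\}$, take $\kappa=0$. Otherwise let $K'=K_{j-1}(k-1,l-1)$, so that $M(1,1)=(1-q)K'$. Adding a random element to one of the two sets multiplies $(1-q)^{|I\cap J|}$ by $1$ or $1-q$. It follows that $(1-q\pi)K'\le M(0,1)\le K'$ with $\pi=\min\{1,l/(j-k)\}$. Hence
\[
 \kappa(1-l/j)=M(0,1)-M(1,1)\in[\,q(1-\pi)K',\,qK'\,].
\]
Also $K=(k/j)M(1,1)+(1-k/j)M(0,1)$. These relations give $\kappa\ge0$ and the last claim.

The same argument gives $\kappa=M(0,1)-M(1,1)+M(1,0)-M(0,0)\le2qK'$ and $K\ge(1-q)K'$. So $\theta_{uv}\le4q$ when $q\le1/2$. If $q>1/2$ and $k,l\le j/2$, then $M(1,1)\ge0$ gives $\theta_{uv}\le4\le8q$.
\qed
\end{proof}

\subsection{Analysis of a pooling step}

The following proposition is the main step. To leading order, pooling one more community affects only the triangles.

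\begin{proposition}\label{the:Step}
Consider the critical regime, fix $\eps\in(0,1/4)$, and put $x=(1-2\eps)\rho$. With $C$ independent of $\eps$,
\begin{align}
 \sum_{2\le j\le\eps m}\|\G_{j-1}-\G_j\|&\le C\eps+o(1),\label{eq:Early}\\
 \sum_{\eps m<j\le m}\big\|\G_{j-1}-\G_j-(pq)^3\,T*\G_j\big\|&=o(1).\label{eq:Late}
\end{align}
Moreover, uniformly for $j>\eps m$, there are signed measures $R_j$ such that
\begin{equation}\label{eq:Factor}
 \G_j=\ER_x*R_j+O(m^{-3}),\qquad\|R_j\|\le1+o(1).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: background links.} For $j>\eps m$, call $S$ regular if it is concentrated. For $j\le\eps m$, call $S$ regular if the hypothesis of Lemma~\ref{the:Pool} holds. That lemma applies to all regular $S$. The probabilities of irregularity sum to $o(1)$ over $j$. Indeed, the indices $j\le\eps m$ contribute only when $q>1/2$. In that case $m\asymp n^3$, and they contribute at most
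\[
 n\sum_{j\ge2}2^jp^{\lfloor j/2\rfloor+1}\lesssim np^2\lesssim n/m .
\]

If $m-j\ge\eps m$, let $L_j$ be the approximation of $\LL^{m-j}$ from Lemma~\ref{the:Noise}. Otherwise let $L_j=\LL^{m-j}$. For $j>\eps m$ and regular $S$, the bound $K_j(k,l)\le e^{-qkl/j}$ shows that $\HH_j^S$ is the convolution of $\ER_{(1-\eps)jp^2q}$ with a probability measure. Combining the available factors gives, for every $j$ and every regular $S$,
\begin{equation}\label{eq:FactorS}
 \HH_j^S*L_j=\ER_x*R_j^S,\qquad \|R_j^S\|\le1+o(1).
\end{equation}
Averaging over regular $S$ proves \eqref{eq:Factor}.

\emph{Step 2: expansion.} Given $S$, the variables $Z_u$ are independent and centered. Expanding the product in Lemma~\ref{the:Pool} gives
\[
 \G_{j-1}-\G_j=\sum_k\E\big[\HH_j^S*L_j*Q_k^S;\ S\text{ regular}\big]+O\big(m^{-3}+\pr(S\text{ irregular})\big),
\]
where $Q_k^S=\sum_{F\ne\emptyset:\,|V(F)|=k}\psi_F\partial_F$ and
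\[
 \psi_F=\prod_{e\in F}\theta_e\prod_{u\in V(F)}\E\big(Z_u^{\deg_F(u)}\mid S\big).
\]
The coefficient $\psi_F$ vanishes if $F$ has a node of degree one. For all other $F$,
\[
 |F|\ge k\ge3,\qquad |\psi_F|\le(8q)^{|F|}\prod_{u\in V(F)}S_u/j .
\]
Let $\Delta_{j,k}=\E[\|\HH_j^S*L_j*Q_k^S\|;\ S\text{ regular}]$. Put
\[
 \gamma=q^2/\rho,\qquad
 \zeta_j=n\gamma\Big(p^2+\frac pj\Big)\asymp m^{-2/3}\Big(1+\frac1{jp}\Big)\asymp m^{-2/3}+\frac{1}{j\sqrt\lambda}.
\]
We claim that, with constants independent of $\eps$,
\begin{align}
 \Delta_{j,k}&\le(Cd)^k &&\text{for all }k,\label{eq:B1}\\
 \Delta_{j,k}&\le(C\zeta_j)^{k/2} &&\text{for }k\le1/\gamma,\label{eq:B2}\\
 \Delta_{j,k}&\le C\zeta_j^{k/2}\max\{1,\gamma\}^{k(k-3)/4} &&\text{for }k\le12,\label{eq:B3}\\
 \Delta_{j,k}&\le(C/\sqrt\lambda)^k &&\text{for }k>1/\gamma,\text{ if }\lambda\ge m^{1/2}.\label{eq:B4}
\end{align}

\emph{Step 3: small subgraphs.} If $tk\le1$, then
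\[
 \sum_{F:\,|V(F)|=k\le|F|}(Ct)^{|F|}\le\binom nk\sum_{l\ge k}\frac{(Ctk^2)^l}{l!}\le\binom nk(tk)^ke^{Ck}\le(C'nt)^k .
\]
Take $t=q$, and use $\|\partial_F\|\le2^{|F|}$, $\E S_u/j=p$, and the independence of the $S_u$. This gives \eqref{eq:B1} for $k\le1/q$. Next, \eqref{eq:FactorS}, \eqref{eq:L2}, and $\E(S_u/j)^2\le p^2+p/j$ yield
\[
 \Delta_{j,k}^2\le2\,(p^2+p/j)^k\sum_{F:\,|V(F)|=k\le|F|}(C\gamma)^{|F|}.
\]
Taking $t=\gamma$ gives \eqref{eq:B2}. The bound $|F|\le k+k(k-3)/2$ gives \eqref{eq:B3}.

\emph{Step 4: large subgraphs.} Termwise bounds are too weak here, so we treat all graphs on a given node set together. For $|U|=k$ and $z\in\mathbb C^U$, put
\[
 Q_U(z)=\sum_{F:\,V(F)=U}\ \prod_{uv\in F}\theta_{uv}z_uz_v\partial_{uv}
 =\sum_{U'\subset U}(-1)^{|U\setminus U'|}\prod_{uv\subset U'}(\delta+\theta_{uv}z_uz_v\partial_{uv}).
\]
Then $Q_k^S=\sum_{|U|=k}\E(Q_U(Z)\mid S)$. Suppose that $M$ is a product probability measure and $\omega>1/k$. Suppose also that the factor of $M*(\delta+\theta_{uv}z_uz_v\partial_{uv})$ at the pair $uv$ has norm one at $z=Z$, and norm at most $1+C\omega|z_uz_v|$ for $|z_u|,|z_v|\le1$.

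Set $r=1/(\omega k)<1$. Fix $z_u=Z_u$ when $|Z_u|>r$, and let the other variables range over $|z_u|\le r$. The norm of a product measure is the product of the norms of its factors. The second formula for $Q_U$ therefore gives
\[
 \|M*Q_U(z)\|\le2^ke^{C\omega rk^2}\le C^k .
\]
The first formula shows that $Q_U$ is divisible by every $z_u$. Divide by the free variables and apply the maximum principle in each of them. Since $|Z_u|/r>1$ for the fixed variables, we obtain
\[
 \|M*Q_U(Z)\|\le C^k\prod_{u\in U}(|Z_u|/r).
\]
Unconditionally, the $Z_u$ are independent with $\E|Z_u|\le2p$. Hence
\[
 \E\big[\|M*Q_k^S\|;\ S\text{ regular}\big]\le\binom nk(Cp\omega k)^k\le(C'np\omega)^k .
\]

By Lemma~\ref{the:Pool} we may take $M=\HH_j^S$ and $\omega=q$. This proves \eqref{eq:B1} for $k>1/q$. If $\lambda\ge m^{1/2}$, we may also take $M=\ER_x$ and $\omega=\gamma$. Indeed, then $q\ll\rho$, so the factor at $z=Z$ is a probability measure. By \eqref{eq:L2}, its norm in general is at most $(1+C\gamma|z_uz_v|^2)^{1/2}$. Since $np\gamma\asymp\lambda^{-1/2}$, this and \eqref{eq:FactorS} prove \eqref{eq:B4}.

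\emph{Step 5: summation.} We show that
\begin{equation}\label{eq:Sums}
 \sum_j\sum_{k\ge4}\Delta_{j,k}=o(1),\qquad\sum_{j\le\eps m}\Delta_{j,3}\le C\eps+o(1).
\end{equation}
If $\lambda$ is bounded, then $d^3\asymp1/m$, and both claims follow from \eqref{eq:B1}. Let $\lambda\to\infty$. Then $\max_j\zeta_j\to0$, and
\[
 \sum_j\zeta_j^2\lesssim m^{-1/3}+\lambda^{-1},\qquad
 \sum_{j\le\eps m}\zeta_j^{3/2}\lesssim\eps+\lambda^{-3/4}.
\]
The second claim follows from \eqref{eq:B3}. For the first, put $g=m^{1/3}/\lambda$. By \eqref{eq:Crit}, $\gamma\lesssim g$ and $d^2\asymp m^{-1/3}/g$. There are three ranges.

If $\lambda\ge m^{1/2}$, then $1/\gamma\gtrsim m^{1/6}$, and \eqref{eq:B2} and \eqref{eq:B4} suffice.

If $m^{1/3}\le\lambda<m^{1/2}$, then $\gamma\lesssim1$ and $d\lesssim m^{-1/12}$. Use \eqref{eq:B3} for $k\le12$ and \eqref{eq:B1} for $k\ge13$.

If $\lambda<m^{1/3}$, then $g>1$ and $d\lesssim m^{-1/6}$, so \eqref{eq:B1} handles $k\ge7$. It also handles all $j\le1/p$, because $d^4/p\asymp\lambda^{3/2}m^{-2/3}\le m^{-1/6}$. For $k=4,5,6$, the bounds \eqref{eq:B1} and \eqref{eq:B3} give
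\[
 \sum_{j>1/p}\Delta_{j,k}\lesssim\min\big\{m^{1-k/6}g^{-k/2},\ m^{1-k/3}g^{k(k-3)/4}\big\}.
\]
For $k=4$ the second entry is $1/\lambda$. For $k=5$ the geometric mean of the two entries is $m^{-1/4}$. For $k=6$ their geometric mean with weights $3/5$ and $2/5$ is $m^{-2/5}$. This proves \eqref{eq:Sums}, and hence \eqref{eq:Early}.

\emph{Step 6: triangles.} Let $j>\eps m$ and let $S$ be regular. Then $S_u/j\sim p$ and $\theta_{uv}\sim q$ uniformly, so $\psi_F\sim(pq)^3$ uniformly over triangles $F$. By \eqref{eq:FactorS} and \eqref{eq:L2}, replacing $Q_3^S$ by $(pq)^3T$ costs
\[
 o\big((pq)^3(n/\rho)^{3/2}\big)=o(1/m).
\]
Finally, $\E[\HH_j^S*L_j;\ S\text{ regular}]=\G_j+O(m^{-3})$ and $\|(pq)^3T\|\lesssim d^3\ll m$. Together with \eqref{eq:Sums}, this proves \eqref{eq:Late}.
\qed
\end{proof}

\subsection{Analysis of centered subgraph counts}

Assume that $m\gtrsim(nq)^3$. Put $\bar W_u=W_u-\mu$ and $\alpha=c\mu e^{-c\mu^2}\sim pq(1-P)$. For concentrated $W$,
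\begin{equation}\label{eq:Taylor}
 1-e^{-cW_uW_v}=P\Big(1+\frac{\alpha\bar W_u}P\Big)\Big(1+\frac{\alpha\bar W_v}P\Big)
 +O\big(\rho pq+\rho c(\bar W_u^2+\bar W_v^2)\big).
\end{equation}
Indeed, at $(\mu,\mu)$ the two functions differ by $O(\rho pq)$ and have the same gradient. Their second derivatives differ by $O(\rho c)$ in the concentrated range.

\begin{lemma}\label{the:Null}
Let $m\gtrsim(nq)^3$. The following hold under $\HH$.
\begin{enumerate}
\item[(i)] $Y=Y_0+s+o_\pr(1+s)$, where $Y_0\Rightarrow\Nor(0,1)$.
\item[(ii)] In the critical regime with $\lambda\to\infty$, $X\Rightarrow\Nor(0,1)$.
\item[(iii)] If $a\to a_0<\infty$, then $N_{K_3}\Rightarrow\Poi(a_0)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Condition on a concentrated $W$, and write the link probabilities as $P+f_{uv}$. Then $\max|f_{uv}|\ll\rho$. The graph thus lies between two Erd\H{o}s--R\'enyi graphs with link probabilities $(1\pm o(1))P$, which proves (iii).

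By \eqref{eq:Taylor}, $f_{uv}=\alpha(\bar W_u+\bar W_v)+g_{uv}$ with $|g_{uv}|\lesssim pq+c(\bar W_u^2+\bar W_v^2)$. Regard $f$ and $g$ as matrices with zero diagonal, and write $|\cdot|$ for the Euclidean norm of a vector or matrix. Then $|g|=O_\pr(d)$ and $|f|=O_\pr(d\sqrt\mu)$. Furthermore, $|\bar W|^2=(1+o_\pr(1))n\mu$ and $\sum_u\bar W_u=O_\pr(\sqrt{n\mu})$. Consequently
\[
 |f\mathbf1|^2=(1+o_\pr(1))\,\alpha^2n^3\mu .
\]

Substitute $A_e-P=\bar A_e+f_e$ in $X$ and $Y$, where the $\bar A_e$ are conditionally independent and centered. Couple the graph with $A'$ of law $\ER$, using one uniform variable for each pair. The covariance of $A_e$ and $A'_e$ is uniformly $(1+o(1))P(1-P)$. By orthogonality, the terms of $X$ and $Y$ containing no factor $f$ differ from $X(A')$ and $Y(A')$ by $o(1)$ in $L^2$. They supply the normal limits. We bound the other terms before normalization.

In $Y$, the terms with one factor $f$ have conditional mean zero and variance
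\[
 O\big(\rho(n|f\mathbf1|^2+|f|^2)\big)=O_\pr(n^3\rho^2d).
\]
Their contribution to $Y$ is $O_\pr(\sqrt d)=o_\pr(1+s)$, because $d\asymp s/\sqrt n$. The terms with two factors $f$ sum to $(|f\mathbf1|^2-|f|^2)/2$, and contribute $(1+o_\pr(1))s$. This proves (i).

For (ii), the remaining terms must be $o_\pr(\lambda^{3/2})$. Those with one factor $f$ are centered, with variance $O(n^3\rho^2\max f_{uv}^2)=o(\lambda^3)$. Those with two factors are centered, with variance $O(\rho|f|^4)=O_\pr(\lambda^3d^2/n)=o_\pr(\lambda^3)$. Those with three factors sum to $\tr(f^3)/6$. Write $f=f_1+f_2$ with $f_1=\alpha(\bar W\mathbf1^\top+\mathbf1\bar W^\top)$. The nonzero eigenvalues of $f_1$ are $\alpha(\sum_u\bar W_u\pm\sqrt n\,|\bar W|)$. Hence $\tr(f_1^3)=O_\pr(d^3\mu^{3/2}n^{-1/2})$. Also $|f_1|=O_\pr(d\sqrt\mu)$ and $|f_2|=O_\pr(d+d\sqrt{\mu/n})$. Therefore
\[
 \tr(f^3)=O_\pr\big(d^3(\mu+\mu^{3/2}n^{-1/2})\big)=O_\pr\big(md^3(p+\sqrt{mp^3/n}\,)\big),
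\]
which is $o_\pr(\lambda^{3/2})$ by \eqref{eq:Sub} and \eqref{eq:Crit}.
\qed
\end{proof}

\begin{lemma}\label{the:Moments}
In the setting of Theorem~\ref{the:LR}(i), $\E X\to\sigma$ and $\Var X\lesssim1$ under $\G$.
\end{lemma}

\begin{proof}
Put $\xi_{uv,i}=-q(B_{u,i}B_{v,i}-p^2)/(1-p^2q)$. Given the memberships, the links are independent, and $A_e-P$ has mean $-(1-P)(\prod_i(1+\xi_{e,i})-1)$. For a fixed graph $F$ it follows that
\[
 M(F):=\E\prod_{e\in F}(A_e-P)=(P-1)^{|F|}\sum_{J_1\cup\dots\cup J_m=F}\ \prod_{i=1}^m w(J_i),
\]
where $w(J)=\E\prod_{e\in J}\xi_{e,1}$. We have $w(\emptyset)=1$, $w(J)=0$ for a single link, and $|w(J)|\lesssim q^{|J|}p^{|V(J)|}$ in general. For a triangle, $w(J)\sim-(pq)^3$.

Let $\beta_2=mp^3q^2\ll1$ and $\beta_3=mp^3q^3$. The covers with at least $r$ nonempty sets contribute $O(\beta_2^r)$. Since $\beta_2^2=\rho p\beta_3$, we get $M(K_3)\sim(1-P)^3\beta_3$, and so $\E X\sim b/\sqrt a$.

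The same expansion gives $|M(S_2)|\lesssim\beta_2$ and $|M(C_4)|\lesssim mp^4q^4+\beta_2^2$. For two triangles sharing a link it gives $|M|\lesssim mp^4q^5+\beta_2^2$. For two triangles sharing one node, a cover by two sets has either both sets of size at least three, or one set of size at least four. In this case
\[
 |M|\lesssim mp^5q^6+\beta_3^2+\beta_2mp^4q^4+\beta_2^3\lesssim\beta_3^2(1+mp^3).
\]
Node-disjoint triangles are independent, and $(A_e-P)^2=P(1-P)+(1-2P)(A_e-P)$. Sorting pairs of triangles by their overlap gives
\[
 \lambda^3\Var X\lesssim n^3(\rho^3+\rho\beta_2+\beta_3)+n^4\beta_3^2(\rho^{-1}+q^{-2})+n^5\beta_3^2(1+mp^3).
\]
Here $n^3\beta_3\asymp\lambda^{3/2}$, $\beta_2\lesssim\rho^2$, $n^2\rho\gg1$, $nq\gg1$, and $mp^3\ll n$. So the right side is $O(\lambda^3)$.
\qed
\end{proof}

\subsection{Analysis of likelihood ratios}

\begin{proof}[of Theorem~\ref{the:LR}]
Let $V$ be the statistic $X$ or $N_{K_3}$, and let $\ell(V)$ be the claimed approximation of $\Lambda=d\G/d\HH$. By Lemma~\ref{the:Null}, $V$ has the claimed limit law $\nu$ under $\HH$. It suffices to prove that $V$ converges under $\G$ to the law $\ell\,d\nu$, and that for each $t>0$,
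\begin{equation}\label{eq:NP}
 \sup_{\mathcal A}\big(\G(\mathcal A)-t\,\HH(\mathcal A)\big)\le\int(\ell-t)_+\,d\nu+o(1).
\end{equation}
Indeed, the event $\{\ell(V)>t\}$ then attains the supremum up to $o(1)$, while $\{\Lambda>t\}$ attains it exactly. Thus the $\HH$-integral of $|\Lambda-t|$ over the symmetric difference of these events tends to zero. Applying this on a fine finite grid of values $t$, and using the tightness of $\ell(V)$, gives $\Lambda=\ell(V)+o_\pr(1)$.

\emph{Part (i).} Fix $\eps\in(0,1/4)$ and a sequence of events $\mathcal A$, and put $y_j=\G_j(\mathcal A)$. The measure $R_j$ in \eqref{eq:Factor} has mass $1+o(1)$ and norm at most $1+o(1)$. It is therefore within $o(1)$ of a probability measure $R_j'$. Let $\phi_j(F)=(\delta_F*R'_j)(\mathcal A)\in[0,1]$. Let $X'$ be the statistic $X$ with $1-e^{-x}$ in place of $P$. The density of $(pq)^3T*\ER_x$ with respect to $\ER_x$ is $\sigma_xX'/m$, where
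\[
 \sigma_x=m(pq)^3\binom n3^{1/2}(e^x-1)^{-3/2}\le\sigma_\eps:=(1+C\eps)\sigma
\]
for large $n$. Recall that $\|(pq)^3T\|\ll m$. With expectations under $\ER_x$, we get uniformly for $j>\eps m$ that
\[
 y_j=\E\phi_j+o(1),\qquad
 \big((pq)^3T*\G_j\big)(\mathcal A)=\frac{\sigma_x}m\,\E(\phi_jX')+o(1/m).
\]
For every real $t$, $\E(\phi_jX')\le t\,\E\phi_j+\E(X'-t)_+$. Since $X'\Rightarrow\Nor(0,1)$ and $\E X'^2=1$, the last term converges to its Gaussian value uniformly in $t$. Minimizing over $t$ gives
\[
 \E(\phi_jX')\le I(y_j)+o(1),\qquad I=\Phi'\circ\Phi^{-1},\quad I(0)=I(1)=0 .
\]
The same bound applies to $-X'$. By \eqref{eq:Late},
\[
 |y_{j-1}-y_j|\le\frac{\sigma_\eps}m\,I(y_j)+r_j\quad(j>\eps m),\qquad r_j\ge0,\quad\sum_jr_j=o(1).
\]
Along subsequences, the functions $t\mapsto y_{\lceil(1-t)m\rceil}$ on $[0,1-\eps]$ therefore converge uniformly to Lipschitz functions $y$ with $|y'|\le\sigma_\eps I(y)$. Wherever $0<y<1$, the derivative of $\Phi^{-1}\circ y$ is at most $\sigma_\eps$ in absolute value. Hence $y(1-\eps)\le\Phi(\Phi^{-1}(y(0))+\sigma_\eps)$, also when $y(0)\in\{0,1\}$. Now use \eqref{eq:Early} and Lemma~\ref{the:End}, and let $\eps\to0$. We obtain
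\begin{equation}\label{eq:Power}
 \G(\mathcal A)\le\Phi\big(\Phi^{-1}(\HH(\mathcal A))+\sigma\big)+o(1).
\end{equation}
The main term is the optimal power for testing $\Nor(0,1)$ against $\Nor(\sigma,1)$ at level $\HH(\mathcal A)$, so \eqref{eq:NP} follows.

By Lemma~\ref{the:Moments}, $X$ is tight under $\G$, and each subsequential limit law has mean $\sigma$. By \eqref{eq:Power} with $\mathcal A=\{X>t\}$, such a law is stochastically dominated by $\Nor(\sigma,1)$. Since the means agree, it equals $\Nor(\sigma,1)$, as required.

\emph{Part (ii).} Let $U_1,U_2,U_3$ be the laws of a uniformly placed link, 2-star, and triangle. Then
\[
 m(pq)^3T=(b_0+o(1))D,\qquad D=(U_3-\delta)+3(U_1-U_2),\qquad\|D\|\le8 .
\]
The powers of $\delta+(pq)^3T$ up to order $m$ thus have bounded norms. We iterate \eqref{eq:Late}, use \eqref{eq:Early} and Lemma~\ref{the:End}, and let $\eps\to0$. This gives $\G=e^{b_0D}*\HH+o(1)$.

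By concentration of the weights, $\HH=\ER_x*R+o(1)$ for some $x\sim\rho$ and a probability measure $R$. The measure $U_1-U_2$ is a combination of the $\partial_F$, with coefficients $O(n^{-2})$ on links and $O(n^{-3})$ on 2-stars. By \eqref{eq:L2},
\[
 \|(U_1-U_2)*\ER_x\|^2\lesssim(n^2\rho)^{-1}+(n^3\rho^2)^{-1}\to0 .
\]
The factor $e^{3b_0(U_1-U_2)}$ can therefore be dropped, leaving
\begin{equation}\label{eq:Planted}
 \G=e^{b_0(U_3-\delta)}*\HH+o(1).
\end{equation}
This is the statement about added triangles. The mean degree is bounded, so with high probability the added triangles are new, are disjoint, and create no further triangles. Hence $N_{K_3}\Rightarrow\Poi(a_0+b_0)$ under $\G$, as required.

Adding $r$ given node-disjoint triangles to $\ER_x$ is the same as conditioning on their presence. After averaging over their positions, the density is the number of ordered $r$-tuples of disjoint triangles, divided by its mean. This number is at most the falling factorial $(N_{K_3})_r$, and both means tend to $a_0^r$. Thus, for fixed $r$,
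\begin{equation}\label{eq:Density}
 \frac{d(U_3^r*\ER_x)}{d\ER_x}=\frac{(N_{K_3})_r}{a_0^r}+o(1)\quad\text{in }L^1(\ER_x).
\end{equation}
Averaging over a $\Poi(b_0)$ number $r$ shows that $e^{b_0(U_3-\delta)}*\ER_x$ has density $\ell(N_{K_3})+o_\pr(1)$. Since $\int\ell\,d\nu=1$, this pair of laws satisfies \eqref{eq:NP}. Convolving both with $R$ cannot increase the supremum, so \eqref{eq:Planted} gives \eqref{eq:NP} for $\G$ and $\HH$.
\qed
\end{proof}

\begin{proof}[of Proposition~\ref{the:HER}]
Here $d\lesssim n^{-1/2}$. Let $\tilde W_u=\bar W_u1(|\bar W_u|\le\mu^{3/4})$, so that $\E\tilde W_u=o(1)$. Put $\eta_u=(\alpha/P)(\tilde W_u-\E\tilde W_u)$ and $y_u=1+\eta_u$. The $\eta_u$ are centered and uniformly $o(1)$. By Bernstein's inequality, the variables $\sqrt\mu\,\eta_u$ are uniformly sub-Gaussian. Let $\HH'$ be the model with conditional link probabilities $Py_uy_v$. By \eqref{eq:Taylor} and \eqref{eq:Product},
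\[
 \dtv(\HH,\HH')^2\lesssim\rho d^2+o(d^2/\rho)+o(1)=o(1).
\]

Let $\Lambda'=d\HH'/d\ER$ and $\kappa=P/(1-P)$, and let $\eta',y'$ be independent copies of $\eta,y$. Then
\[
 \E_{\ER}\Lambda'^2=\E\prod_{u<v}\big(1+\kappa(y_uy_v-1)(y'_uy'_v-1)\big)\le\E e^{\Xi},
\]
where $\Xi=\kappa\sum_{u<v}(y_uy_v-1)(y'_uy'_v-1)$. With $A=\sum_u\eta_u$, $A'=\sum_u\eta'_u$, and $B=\sum_u\eta_u\eta_u'$, we have
\[
 \Xi=\kappa B\Big(n+A+A'+\frac B2\Big)+\kappa AA'-\frac\kappa2\sum_u(y_u^2-1)(y_u'^2-1).
\]
The variable $\kappa nB$ is a sum of $n$ independent centered terms with subexponential norms $O(d)$, and its variance tends to $2s_0^2$. Hence $\E e^{t\kappa nB}\to e^{t^2s_0^2}$ for each real $t$. Moreover,
\[
 |\Xi-\kappa nB|\le o(1)|\kappa nB|+Cd\cdot\frac\mu n\Big(|AA'|+\sum_u|\eta_u\eta'_u|\Big),
\]
and the variable multiplying $Cd$ is uniformly subexponential. So every fixed exponential moment of $|\Xi-\kappa nB|$ tends to one. H\"older's inequality gives $\limsup\E_\ER\Lambda'^2\le e^{s_0^2}$.

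By Lemma~\ref{the:Null}(i), $Y\Rightarrow\Nor(s_0,1)$ under $\HH'$. For bounded continuous $\phi$ and standard normal $\xi$, expanding the square gives
\[
 \limsup\E_\ER(\Lambda'-\phi(Y))^2\le\E\big(e^{s_0\xi-s_0^2/2}-\phi(\xi)\big)^2 .
\]
The claim follows by taking $\phi$ to be increasing truncations of the exponential.
\qed
\end{proof}

\subsection{Analysis of total variation distances}

\begin{proof}[of Theorem~\ref{the:TV}]
For fixed $(m,p,q)$, each of the three models on $n'<n$ nodes is an induced subgraph of the same model on $n$ nodes. Both distances are therefore nondecreasing in $n$.

\emph{Equation \eqref{eq:TV1} when $m\gtrsim(nq)^3$.} In the critical regime, apply Theorem~\ref{the:LR} to $\dtv(\G,\HH)=\E_\HH(1-\Lambda)_+$. The likelihood ratio of $\Poi(a+b)$ to $\Poi(a)$ has the same limit law as $\Lambda$ in both cases of that theorem, so \eqref{eq:TV1} follows.

If $m\gg(nq)^3$, fix $\eps>0$ and increase $n$ to $n'=\lceil\eps m^{1/3}/q\rceil$. Since $1/q\lesssim mn$, Assumption~\ref{ass} still holds. The new sequence is critical, so $\limsup\dtv(\G,\HH)\le C\eps^{3/2}$. Thus both sides of \eqref{eq:TV1} vanish.

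\emph{Equation \eqref{eq:TV2} when $m\gtrsim(nq)^3$.} By the preceding paragraph and Theorem~\ref{the:LR}, $\G$ is contiguous to $\HH$. If $s\to\infty$, Lemma~\ref{the:Null}(i) shows that $Y>s/2$ with high probability under $\HH$, and hence under $\G$. This event has vanishing probability under $\ER$, so both sides of \eqref{eq:TV2} tend to one.

If $s\to s_0<\infty$, then $\HH$ and $\ER$ are mutually contiguous by Proposition~\ref{the:HER}. Multiplying likelihood ratios gives, under $\ER$,
\[
 \frac{d\G}{d\ER}=\ell(V)\,e^{s_0Y-s_0^2/2}+o_\pr(1).
\]
Here $\ell(V)$ is as in the proof of Theorem~\ref{the:LR}, with $\ell=1$ if $m\gg(nq)^3$. In the critical regime, $V$ and $Y$ are asymptotically independent under $\ER$. For $V=X$ this was quoted above. For $V=N_{K_3}$, adding $r$ random triangles changes $Y$ by $o_\pr(1)$. So \eqref{eq:Density} gives $\E[(N_{K_3})_r\phi(Y)]\to a_0^r\,\E\phi(\xi)$ for bounded continuous $\phi$, and the method of moments applies. Consequently $d\G/d\ER$ has the same limit law as the likelihood ratio of the two product measures in \eqref{eq:TV2}. This proves \eqref{eq:TV2}.

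\emph{The case $m\ll(nq)^3$.} Both right sides tend to one. Fix a large constant $M$.

Suppose first that $m^2p^3\gtrsim1$, and decrease $n$ to $n'=\lceil Mm^{1/3}/q\rceil$. Then $n'\rho\ge M(m^2p^3)^{2/3}\gtrsim M$. The new sequence is critical and satisfies Assumption~\ref{ass}. Its parameters obey $a'\gtrsim M^3$ and $b'^2/a'\gtrsim M^3$. By the critical case and Chebyshev's inequality, both distances are at least $1-CM^{-3}-o(1)$.

Suppose next that $m^2p^3\ll1$. Then $md^3=\lambda^3/(m^2p^3)\to\infty$, so we can decrease $n$ to $n'=\lceil Mm^{-1/3}/(pq)\rceil\to\infty$. Put $d'=n'pq\sim Mm^{-1/3}$. Under either reference model, the mean number of triangles on $n'$ nodes is
\[
 O\big(d'^3(1+\mu)^3\big)=O\big(M^3(m^{-1}+m^2p^3)\big)=o(1).
\]
The number $N$ of triangles created on these nodes by one community satisfies $\E N\sim d'^3/6$ and $\E N^2=\E N+O(d'^4)$. Hence $\pr(N>0)\sim M^3/(6m)$. By independence of the communities, these nodes contain a triangle under $\G$ with probability at least $1-e^{-M^3/6}-o(1)$.

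In both cases, letting $M\to\infty$ completes the proof.
\qed
\end{proof}

\end{document}
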